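\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf A short proof of the necessary conditions for a minimum in variational problems with delay under a degenerate Weierstrass condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\emph{We consider a variational problem with a constant delay and a continuously differentiable integrand. Mardanov, Melikov and Hajiyeva showed that a local minimum satisfies an additional equality if its Weierstrass function vanishes on a corner-free interval for two oppositely directed vectors (small vectors, if the minimum is weak). We prove their theorem without asymptotic expansions. Both sides of a triangular variation are parametrized by height, which turns the increment of the functional into a single integral. If the equality fails, the integrand is negative for a suitable triangle. The same formula gives their conditions for degeneracy at one point, assuming only that the Weierstrass function has a one-sided or two-sided time derivative at that point for the two vectors.}

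\section{Introduction and problem statement}

Let $h>0$ and $t_1-t_0>h$. We study the problem
\begin{gather}
S(x)=\int_{t_0}^{t_1}L\bigl(t,x(t),x(t-h),\dot x(t),\dot x(t-h)\bigr)\,dt\to\min, \label{P1}\\
x(t)=\varphi(t),\quad t\in[t_0-h,t_0],\qquad x(t_1)=x_1\in\mathbb R^n. \label{P2}
\end{gather}
Throughout, $L(t,x,y,\dot x,\dot y)$ is of class $C^1$ on $[t_0,t_1]\times\mathbb R^{4n}$, and $\varphi$ is of class $C^1$. Any term in which $L$ is evaluated at a time greater than $t_1$ is taken to be zero. A function $x:[t_0-h,t_1]\to\mathbb R^n$ is \emph{admissible} if it is continuous, piecewise $C^1$, and satisfies \eqref{P2}.

We treat the two kinds of local minimum together. Suppose that $\bar x$ is admissible and that, for some $\delta>0$,
\begin{equation}\label{min}
S(\bar x+q)\ge S(\bar x)\quad\text{if $\bar x+q$ is admissible, $\max|q|\le\delta$ and $\dot q\in B$ a.e.}
\end{equation}
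With $B=\mathbb R^n$ this defines a \emph{strong} local minimum. With $B=\{v:|v|\le\delta\}$ it defines a \emph{weak} local minimum. From now on $\bar x$ is a local minimum of either kind, and $B$ is the corresponding set.

For $t\in[t_0,t_1]$ and $u,v\in\mathbb R^n$ put
\begin{align*}
F(t,u,v)={}&L\bigl(t,\bar x(t)+u,\bar x(t-h),\dot{\bar x}(t)+v,\dot{\bar x}(t-h)\bigr)\\
&+L\bigl(t+h,\bar x(t+h),\bar x(t)+u,\dot{\bar x}(t+h),\dot{\bar x}(t)+v\bigr),\\
G(t,u,v)={}&F(t,u,v)-F(t,0,0)-F_u^T(t,0,0)u-F_v^T(t,0,0)v.
\end{align*}
The Weierstrass function of the problem is $E(t,v)=G(t,0,v)$. Given $\lambda\in(0,1)$ and $\eta\in\mathbb R^n$, we write
\begin{equation}\label{M}
\zeta=\frac{\lambda}{\lambda-1}\,\eta,\qquad
M(t)=\bigl[\lambda G_u(t,0,\eta)+(1-\lambda)G_u(t,0,\zeta)\bigr]^T\eta .
\end{equation}
Note that $G_u(t,0,v)=F_u(t,0,v)-F_u(t,0,0)$. Thus, in the notation of \cite[(1.4), (1.6)]{MMH},
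\begin{align*}
E(t,v)&=E(\bar L)(t,v;\dot{\bar x}(\cdot))+E(\bar L)(t+h,v;\dot{\bar y}(\cdot)),\\
M(t)&=M(\bar L_x)(t,\lambda,\eta;\dot{\bar x}(\cdot))+M(\bar L_y)(t+h,\lambda,\eta;\dot{\bar y}(\cdot)).
\end{align*}

Call $t\in(t_0,t_1)$ \emph{regular} if $t\ne t_1-h$ and none of $t-h$, $t$, $t+h$ is a corner of $\bar x$. All but finitely many points are regular. On each interval between consecutive nonregular points, $G$ and $G_u$ are continuous in $(t,u,v)$ and extend continuously to the endpoints.

Necessary conditions for problems with delay go back at least to Hughes \cite{H} and Sabbagh \cite{S}; see also \cite{PS}. The Weierstrass condition states that $E(t,v)\ge0$ for $v\in B$. It is said to \emph{degenerate} when equality holds for some $v\ne0$. For problems without delay, Mardanov, Melikov and Melik \cite{MMM} studied this case by expanding the increment of the functional on triangular variations placed to the right and to the left of a point. Mardanov, Melikov and Hajiyeva \cite{MMH} extended that method to \eqref{P1}, \eqref{P2}; see also \cite{MM}. Their main result \cite[Theorem 5.1]{MMH} says that degeneracy for $\eta$ and $\zeta$ on an interval of regular points forces $M=0$ there. Their Theorems 6.1 and 6.2 treat degeneracy at a point.

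Our aim is a simpler proof of these three theorems. The triangles we use are those of \cite{MMM,MMH}, which descend from Weierstrass's variation. Collecting the terms at $t$ and $t+h$ is customary in problems with delay. Subtracting the linear part of the integrand is also standard; compare the reduced Lagrangian in \cite[Section 3]{GM}. The step we add is to pair the two points at which the triangle has the same height. For degeneracy on an interval, the sign of the increment can then be read off before integrating. The proofs use only elementary calculus.

Section 2 describes the variation, and Section 3 gives the increment formula. The main theorem is proved in Section 4, and the theorems on degeneracy at a point in Section 5. Section 6 contains an example and a comparison with \cite{MMH}.

\section{The special variation and a lemma}

Fix $\lambda\in(0,1)$ and $\eta\in\mathbb R^n$. Let $\theta$ and $\theta+s$ belong to $[t_0,t_1]$, where $0<|s|<h$ and $s$ may have either sign. Let $q_s$ be the piecewise linear function with the three nodes
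\[
q_s(\theta)=0,\qquad q_s(\theta+\lambda s)=\lambda s\,\eta,\qquad q_s(\theta+s)=0,
\]
extended by zero. For both signs of $s$, its slope is $\eta$ between $\theta$ and $\theta+\lambda s$, and $\zeta$ between $\theta+\lambda s$ and $\theta+s$. The function $\bar x+q_s$ is admissible.

\medskip
\textbf{Lemma 2.1.} \emph{If $K$ is the segment with endpoints $\theta$ and $\theta+s$, then}
\begin{equation}\label{red}
S(\bar x+q_s)-S(\bar x)=\int_K G(t,q_s,\dot q_s)\,dt .
\end{equation}

\textbf{Proof.} Adding $\alpha q_s$ to $\bar x$, where $\alpha\in\mathbb R$, changes the undelayed arguments of $L$ only on $K$ and the delayed ones only on $K+h$. These segments are disjoint. Shifting the second back by $h$, we get
\[
S(\bar x+\alpha q_s)-S(\bar x)=\int_K\bigl[F(t,\alpha q_s,\alpha\dot q_s)-F(t,0,0)\bigr]dt .
\]
By \eqref{min}, this function of $\alpha$ has a local minimum at $0$. Hence its derivative there, $\int_K[F_u^T(t,0,0)q_s+F_v^T(t,0,0)\dot q_s]\,dt$, is zero. Subtracting this integral from the value at $\alpha=1$ gives \eqref{red}. \qed

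\section{An exact formula for the increment of the functional}

Put
\[
H(t,\tau,\sigma)=\lambda G(t,\sigma\eta,\eta)+(1-\lambda)G(\tau,\sigma\eta,\zeta),\qquad \sigma\in\mathbb R .
\]
By the definitions of $E$ and $M$,
\begin{equation}\label{H}
H(t,\tau,0)=\lambda E(t,\eta)+(1-\lambda)E(\tau,\zeta),\qquad H_\sigma(\theta,\theta,0)=M(\theta).
\end{equation}

\textbf{Lemma 3.1.} \emph{We have $S(\bar x+q_s)-S(\bar x)=|s|\,I(s)$, where}
\begin{equation}\label{I}
I(s)=\int_0^1H\bigl(\theta+\lambda sr,\ \theta+s-(1-\lambda)sr,\ \lambda sr\bigr)\,dr .
\end{equation}
\emph{If $\eta,\zeta\in B$, then $I(s)\ge0$ for all sufficiently small $|s|$.}

\medskip
\textbf{Proof.} In \eqref{red}, substitute $t=\theta+\lambda sr$ on the side of slope $\eta$, and $t=\theta+s-(1-\lambda)sr$ on the side of slope $\zeta$. In both cases $0\le r\le1$ and $q_s(t)=\lambda sr\,\eta$. The two intervals have lengths $\lambda|s|$ and $(1-\lambda)|s|$, so the two integrals add up to $|s|I(s)$. The last assertion follows from \eqref{min}, since $\max|q_s|=\lambda|s||\eta|$ and $\dot q_s\in\{0,\eta,\zeta\}$. \qed

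\section{Necessary conditions under degeneracy on an interval}

\textbf{Theorem 4.1.} \emph{Let $\bar x$ be a strong or weak local minimum in \eqref{P1}, \eqref{P2}, and let $J$ be an open interval of regular points. Let $\lambda\in(0,1)$ and $\eta$ be such that $\eta,\zeta\in B$ and}
\begin{equation}\label{deg}
E(t,\eta)=E(t,\zeta)=0,\qquad t\in J .
\end{equation}
\emph{Then $M(t)=0$ for all $t\in J$.}

\medskip
\textbf{Proof.} Suppose that $M(\theta)\ne0$ for some $\theta\in J$. By \eqref{H} and \eqref{deg}, $H(t,\tau,0)=0$ for $t,\tau\in J$. By \eqref{H} and continuity, $H_\sigma$ has the sign of $M(\theta)$ in a small cube centered at $(\theta,\theta,0)$. So in this cube $H(t,\tau,\sigma)$ has the sign of $\sigma M(\theta)$. Take a small $s$ with $sM(\theta)<0$. The integrand in \eqref{I} is then negative for $0<r\le1$, which contradicts Lemma 3.1. \qed

\medskip
\textbf{Remark 4.1.} This contains both parts of \cite[Theorem 5.1]{MMH}. There $J\subset[t_0,t_1-h]$ and $\bar x$ is $C^1$ on $J-h$, $J$ and $J+h$, so every point of $J$ is regular. Part (i) is the case $B=\mathbb R^n$. Part (ii) is the case of the closed ball, whose radius $\delta$ comes from \eqref{min} and does not depend on $\lambda$, $\eta$ or $J$. A misprint in the hypothesis as displayed in \cite{MMH} is discussed in Remark 6.1.

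\section{Necessary conditions under degeneracy at a point}

In a statement about the right (left) side of $\theta$, the values of $G$, $G_u$, $E$ and $M$ at $\theta$ mean their limits from the right (left).

\medskip
\textbf{Theorem 5.1.} \emph{Let $\bar x$ be a strong or weak local minimum in \eqref{P1}, \eqref{P2}. Let $\lambda\in(0,1)$ and $\eta$ be such that $\eta,\zeta\in B$.}

(i) \emph{Let $\theta\in[t_0,t_1)$. If $E(\cdot,\eta)$ and $E(\cdot,\zeta)$ vanish at $\theta$ from the right and have finite right derivatives $a$ and $b$ there, then}
\begin{equation}\label{W}
W:=\lambda M(\theta)+\lambda^2a+(1-\lambda^2)b\ \ge\ 0 .
\end{equation}
\emph{For $\theta\in(t_0,t_1]$, the same hypotheses on the left give $W\le0$.}

(ii) \emph{If $\theta$ is regular, and $E(\cdot,\eta)$ and $E(\cdot,\zeta)$ vanish and are differentiable at $\theta$, then $M(\theta)=0$.}

\medskip
\textbf{Proof.} (i) Let $t,\tau\to\theta$ from the given side, and let $\sigma\to0$. By \eqref{H}, the mean value theorem in $\sigma$, and the continuity of $H_\sigma$,
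\[
H(t,\tau,\sigma)=\lambda a(t-\theta)+(1-\lambda)b(\tau-\theta)+M(\theta)\sigma
+o\bigl(|t-\theta|+|\tau-\theta|+|\sigma|\bigr).
\]
In \eqref{I}, the quantities $t-\theta$, $\tau-\theta$ and $\sigma$ are at most $|s|$ in absolute value. Their means over $r$ are $\lambda s/2$, $(1+\lambda)s/2$ and $\lambda s/2$. Hence $I(s)=sW/2+o(s)$. Lemma 3.1 now gives $W\ge0$ on the right, where $s>0$, and $W\le0$ on the left, where $s<0$.

(ii) We first recover the Weierstrass condition. Let $t$ be regular, $v\in B$ and $0<\mu\le1/2$, so that $\mu v/(\mu-1)\in B$. Apply Lemma 3.1 with $(t,\mu,v)$ in place of $(\theta,\lambda,\eta)$, and let $s\to0$. This gives
\[
\mu E(t,v)+(1-\mu)E\Bigl(t,\frac{\mu}{\mu-1}v\Bigr)\ge0 .
\]
By its definition, $E(t,w)=o(|w|)$ as $w\to0$. Dividing by $\mu$ and letting $\mu\to0$, we obtain $E(t,v)\ge0$.

We finish as in \cite{MMH}. The functions $E(\cdot,\eta)$ and $E(\cdot,\zeta)$ have local minima at $\theta$, so $a=b=0$. The two inequalities of (i) then give $M(\theta)=0$. \qed

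\medskip
\textbf{Remark 5.1.} Theorems 6.1 and 6.2 of \cite{MMH} assume that $L_{\dot x}$ and $L_{\dot y}$ are $C^1$, and that $\bar x$ is $C^2$ on the relevant side or sides of $\theta-h$, $\theta$ and $\theta+h$. Then $E(\cdot,v)$ is $C^1$ on the same sides of $\theta$, so $a$ and $b$ exist. The sum of the two terms $Q_2$ in those theorems is $\lambda^2E(t,\eta)+(1-\lambda^2)E(t,\zeta)$. Thus (i) gives their inequalities (6.3) and (6.4), and (ii) gives their equality (6.6). The strong case is their Theorem 6.1, and the weak case is their Theorem 6.2.

\section{Example and discussion}

\textbf{Example 6.1.} Following \cite[Example 7.1]{MMH}, take $[t_0,t_1]=[0,3]$, $h=1$, zero boundary data, and
\[
L=(1-x)\dot x^2-(1+y)\dot y^2+\dot x\dot y .
\]
Along $\bar x=0$ we have $F=G=-2uv^2$ for $0<t<2$. On this interval, therefore,
\[
E=0,\qquad H=M\sigma,\qquad M=-\frac{2\lambda}{1-\lambda}\,\eta^3 .
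\]
Since $M\ne0$ for arbitrarily small $\eta$, Theorem 4.1 shows that $\bar x=0$ is not a weak local minimum. (The value in \cite{MMH} has $\eta^2$ in place of $\eta^3$, which does not affect this conclusion.)

\medskip
\textbf{Remark 6.1.} In the second line of \cite[(5.1)]{MMH}, the delayed term is printed with the argument $t$ instead of $t+h$. The wording of that theorem and its proof both require $t+h$, which is our condition \eqref{deg}. The statement would be false with $t$. To see this, keep the interval, delay and boundary data of Example 6.1 and take
\[
L=(\max\{t-1,0\})^2(1+y)\,\dot y^2(\dot y-1)^2 .
\]
Then $\bar x=0$ is a strong local minimum, since $S(0)=0$ and $L\ge0$ for $|y|\le1$. The printed equalities hold on $(0,1)$ with $\eta=1$ and $\lambda=1/2$, but $M(t)=2t^2$.

\medskip
The argument above differs from that of \cite{MMH} in three respects.

(a) The four second-order expansions of the increment \cite[Lemmas 3.1, 3.2, 4.1, 4.2]{MMH} are replaced by the change of variables \eqref{I}. The main theorem needs no expansion and no remainder estimate. Degeneracy at a point needs one linearization of $H$.

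(b) Right and left variations correspond to the two signs of $s$, and strong and weak minima to the two choices of $B$. No calculation is repeated, and the segment $[t_1-h,t_1]$ is covered as well.

(c) The vanishing of the first variation and the Weierstrass condition, which \cite{MMH} quotes from earlier work, are proved here where they are used.

\end{document}
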